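\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Reconstructing a Reuploading Circuit from Its Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier coefficients of a dataset can show that a variational quantum circuit needs entangling gates. We prove that, when the labels come from a generic circuit that reuploads its input with trainable scales, they specify the whole circuit. First, the expectation of one Pauli observable, as a function of the input, determines the number of qubits, the wiring, the scales and every gate, up to explicit symmetries. Second, a classical algorithm recovers them in polynomial time from labels with polynomially many bits, at any width and depth. It applies to gates of bounded size with unknown wiring, and to the hardware-efficient ansatz. It never simulates the circuit. Third, the output of the hardware-efficient ansatz on $N\geq3$ qubits at depth $L$ moves in exactly $3NL-N$ independent directions, or $2NL-N$ when the scales are frozen at any non-zero values, integers included. This rank law has no ceiling. All three results come from the corners of the Fourier spectrum, where the sum over paths collapses to a product over gates.
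\end{abstract}

\section{Introduction}
Can the architecture of a variational quantum circuit (VQC) be read from data? Seksaria, Desu, and Prabhakar~\cite{sdp} give a partial answer. They show that a product ansatz has rank-one Fourier coefficient tensors, so a rank test on the labels can certify that entanglement is needed. The test does not say which gates to use or in what order. They choose the depth from the rank of the quantum Fisher information matrix (QFIM), and the readout from the fraction of state directions it resolves.

Their classifier reuploads its input at every layer, and it departs from both of these counts. It keeps improving after the QFIM rank saturates, and it loses nothing under a single-qubit readout. They leave a rank law with reuploading as an open problem.

We study what the output function of a reuploading circuit reveals about the circuit, and obtain three results.

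\textbf{Identifiability.} One scalar output determines a generic circuit, including its architecture (Sec.~\ref{sec:ident}). This is a quantum counterpart of Fefferman's theorem for neural networks~\cite{fefferman}. The wiring comes from the rank test of Ref.~\cite{sdp}, applied to $3\times2$ blocks of coefficients at a corner of the spectrum.

\textbf{Reconstruction.} The spectrum is exponentially large, but the proof uses only polynomially many coefficients near that corner. These can be computed from values of the function on a few line segments. The result is a classical polynomial-time algorithm with no restriction on depth or entanglement (Sec.~\ref{sec:alg}). It needs high-precision labels, and we show that any efficient method does.

\textbf{Functional rank.} We give the exact rank law for the reuploading ansatz of Ref.~\cite{sdp}, at every depth and for every choice of non-zero scales (Sec.~\ref{sec:rank}). For generic scales the growth rate is the same for every non-trivial readout. Sec.~\ref{sec:block} applies the law to their classifier.

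\section{Identifiability}
\label{sec:ident}
At a corner of the Fourier spectrum, only one pair of paths through the circuit contributes. This section uses the coefficients near such corners to recover the circuit one gate at a time.

\subsection{Motivation}
A reuploading circuit~\cite{perez} computes a finite Fourier sum whose frequencies are set by the encoding~\cite{gilvidal,schuld}. The inverse problem is understood for one qubit with integer frequencies. There a function has many realisations, one for each choice of roots in a polynomial factorisation~\cite{wang,poppel2}. Poppel et al.~\cite{poppel2} also use the fact that the highest coefficient of such a circuit comes from just two paths. Park et al.~\cite{park} study identifiability of quantum kernels, with exact rank certificates for small circuits. We know of no earlier uniqueness theorem for deep reuploading circuits on many qubits.

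Two of our ideas have classical precedents in phase retrieval. Factorising a polynomial in several variables removes the root ambiguity~\cite{hayes}, and an object can sometimes be rebuilt recursively from an extreme point of its support~\cite{fienup}.

\subsection{Setup and notation}
A circuit applies gates $U_1,U_2,\ldots$ to $\ket0^{\otimes N}$. Each gate is an arbitrary unitary on two or more qubits, possibly all of them. The gates cut the qubit lines into $n$ \emph{wires}. A wire that ends at the readout is \emph{final}. All other wires, including the initial ones, are \emph{inner}. We write $\inp(g)$ and $\out(g)$ for the wires entering and leaving gate $g$.

Wire $j$ carries the rotation $R_y(w_j\cdot x)$, where $x\in\R^d$ is the input and $w_j\in\R^d$ is its \emph{scale}. The case $d=1$ is allowed. The scales are \emph{independent} if they are linearly independent over $\Q$. The output is the parity
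\begin{equation}
f(x)=\bra{\psi(x)}Z^{\otimes N}\ket{\psi(x)}.
\end{equation}

In Secs.~\ref{sec:ident} and~\ref{sec:alg} we assume that every qubit meets at least two gates, and that the gates with an inner output connect all qubits. Let $\Gamma$ be the graph on the inner wires that joins each input of a gate to each inner output of that gate. By assumption, $\Gamma$ is connected. Brickwork circuits of depth at least four qualify.

Our main example is the hardware-efficient ansatz (HEA) of Ref.~\cite{sdp}. Its layer $\ell=1,\ldots,L$ is
\begin{equation}
C\,\bigotimes_{q=0}^{N-1}R_z(\phi_{\ell q})\,R_y(\theta_{\ell q})\,R_y(w_{\ell q}x_q),
\end{equation}
where $C$ is the CX chain. Since $C^\dagger Z_{N-1}C=Z^{\otimes N}$, measuring the single qubit $N-1$ is a parity readout. The wires are the pairs $(\ell,q)$. The gates are $U_\ell=C\bigotimes_qR_z(\phi_{\ell q})R_y(\theta_{\ell q})$ for $\ell<L$, with the rotations $R_y(\theta_{Lq})$ absorbed into $U_{L-1}$. The wiring assumption holds for $L\geq3$.

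We take all matrix entries in the eigenbasis of the encoding, $\ket{y_b}=(\ket0+(-1)^bi\ket1)/\sqrt2$. In this basis $R_y(\alpha)=e^{-i\alpha/2}\,\mathrm{diag}(1,e^{i\alpha})$. Both $Z$ and complex conjugation in the computational basis exchange $\ket{y_0}$ and $\ket{y_1}$.

A \emph{bundle} is the set of all wires from one gate to one other gate, or from one gate to the readout. Two circuits are \emph{equivalent} if they differ by the following moves, none of which changes $f$.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item Relabel the wires and gates, viewing the circuit as a directed graph, or change the global phase of a gate.
\item Move a diagonal unitary along a bundle from one gate to the next. Or apply diagonal unitaries to the final bundles, provided their product commutes with $Z^{\otimes N}$.
\item Replace $w_j$ by $-w_j$ and insert $Z$ at both ends of wire $j$.
\item Replace every gate by its complex conjugate in the computational basis.
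\end{enumerate}

A \emph{path} is a string $a\in\{0,1\}^n$. We write $\bar a$ for its complement, and $a^j$ or $a^S$ for $a$ with bit $j$ or the bits in $S$ flipped. The amplitudes of a path in the circuit and in its conjugate are
\begin{equation}
A(a)=2^{-N/2}\prod_gU_g(a_{\out(g)},a_{\inp(g)}),\qquad B(a)=\overline{A(\bar a)}.
\end{equation}
We set $r_i(a)=A(a^i)/A(a)$ and $s_i(a)=B(a^i)/B(a)$. These ratios involve only the gates that touch wire $i$.

\begin{definition}[Regular circuit]
\label{def:regular}
A circuit has margin $\gamma\in(0,1/2]$ if every gate entry has modulus at least $\gamma$ and, for every path $a$, gate $g$, $i\in\inp(g)$ and $j\in\out(g)$, the number $r_i(a)$ is at distance at least $\gamma$ from each of
\begin{equation}
s_i(a),\qquad -s_i(a),\qquad r_i(a^j),\qquad s_i(a^j).
\label{eq:regular}
\end{equation}
For the HEA we also require $|\det U_Q|\geq\gamma$ for every block $U_Q$ obtained from a gate by fixing its input and output bits outside a window $Q$ of at most three consecutive qubits. A circuit is regular if it has some margin.
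\end{definition}

The moves (S3) and (S4) preserve the margin, because (S3) relabels paths and $s_i(a)=\overline{r_i(\bar a)}$. Appendix~\ref{app:generic} proves that regularity is typical.

\begin{proposition}[Random circuits are regular]
\label{prop:generic}
For any wiring, almost every choice of gates is regular. So is the HEA at almost all angles, for every $N\geq2$ and $L$. With probability $1-\eta$, Haar-random gates of bounded size have $\log(1/\gamma)=O(\log(n/\eta))$, and the HEA with uniform angles has $\log(1/\gamma)=O(N^2+N\log(L/\eta))$.
\end{proposition}

\subsection{Corner factorisation}
Expand the ket and the bra of $f$ over paths, and complement the bra path. Since $Z$ flips every final bit, this gives
\begin{equation}
f(x)=\sum_{k\in\{0,1,2\}^n}c(k)\,e^{i\sum_j(k_j-1)w_j\cdot x},\qquad
c(k)=\sum_{a+a'=k}A(a)B(a'),
\label{eq:fourier}
\end{equation}
where the second sum runs over paths that agree on the final wires. Thus $c(k)=0$ unless $k$ is even on the final wires, and $c(2a)=A(a)B(a)$. Also $|c(k)|\leq1$, since $c(k)$ is a Fourier coefficient of the output as a function of $n$ free encoding angles.

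For a path $a$ and a set $J$ of wires, collect the coefficients near the corner $2a$ into the polynomial
\begin{equation}
F_{a,J}(z)=\frac1{c(2a)}\sum_{k\in\{0,1,2\}^J}c\Big(2a+\sum_{j\in J}k_j(a^j-a)\Big)\,z^k.
\end{equation}

\begin{lemma}[Corner factorisation]
\label{lem:factor}
If all wires in $J$ are inner, then, with $z^S=\prod_{j\in S}z_j$,
\begin{equation}
F_{a,J}(z)=\Big(\sum_{S\subseteq J}\frac{A(a^S)}{A(a)}z^S\Big)\Big(\sum_{S\subseteq J}\frac{B(a^S)}{B(a)}z^S\Big).
\end{equation}
In particular, $F_{a,\{i\}}=(1+r_i(a)z_i)(1+s_i(a)z_i)$.
\end{lemma}
\begin{proof}
Outside $J$ the index is $0$ or $2$, which forces both paths in Eq.~\eqref{eq:fourier} to equal $a$ there. Inside $J$ they vary independently.
\end{proof}

The coefficients therefore give the unordered pair $\{r_i(a),s_i(a)\}$ on every inner wire. Labelling one pair labels them all.

\begin{lemma}[Propagation]
\label{lem:propagate}
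In a regular circuit, let $i$ and $j$ be neighbours in $\Gamma$. Then $r_j(a)$ is obtained from $r_i(a)$ and $F_{a,\{i,j\}}$ by $O(1)$ arithmetic operations, with divisors of modulus at least $\gamma^{O(1)}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:factor} gives
\[
F_{a,\{i,j\}}=F_0+F_1z_j+F_2z_j^2=(\alpha_0+\alpha_1z_j)(\beta_0+\beta_1z_j),
\]
where $\alpha_0,\alpha_1,\beta_0,\beta_1$ are affine in $z_i$. We know $\alpha_0=1+r_i(a)z_i$, and hence $\beta_0=F_0/\alpha_0=1+s_i(a)z_i$. We want the constant term of $\alpha_1=r_j(a)(1+r_i(a^j)z_i)$.

Evaluate at $z_i=-1/r_i(a)$, where $\alpha_0=0$. With primes denoting $z_i$-derivatives, at this point
\[
\alpha_1=F_1/\beta_0,\qquad\beta_1=F_2/\alpha_1,\qquad
\alpha_1'=(F_1'-\alpha_1\beta_0'-\alpha_0'\beta_1)/\beta_0.
\]
A value and a slope determine $\alpha_1$. All ratios $r,s$ have modulus in $[\gamma^2,\gamma^{-2}]$, so Eq.~\eqref{eq:regular} bounds the divisors. It does not matter which of $i,j$ is the input of their common gate, because $r_i(a^j)/r_i(a)=r_j(a^i)/r_j(a)$.
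\end{proof}

\subsection{Reading off the circuit}
\begin{theorem}[Identifiability]
\label{thm:ident}
Two regular circuits with independent scales whose outputs agree on a non-empty open set are equivalent. Their widths, wirings and gate sizes need not be assumed equal.
\end{theorem}
\begin{proof}
The outputs are analytic, so they agree everywhere. We give a procedure that uses only $f$ and returns a circuit equivalent to each of the two.
\begin{enumerate}[leftmargin=*]
\item \emph{Find the scales.} Choose $\xi\in\R^d$ so that, in each circuit, the numbers $\lambda_j=w_j\cdot\xi$ are independent over $\Q$. Almost every $\xi$ works. By (S3) we may take $\lambda_j>0$. Different indices $k$ have different frequencies, and the lowest frequency along $\xi$ belongs to $c(0)\neq0$. Call the numbers $k\cdot\lambda$ with $c(k)\neq0$ \emph{heights}.

Put $u_j=\lambda_j$ for inner $j$ and $u_j=2\lambda_j$ for final $j$. Each $u_j$ is a height, since $c(2e_j)\neq0$ and, for inner $j$, $c(e_j)=c(0)(r_j(0)+s_j(0))\neq0$. Every height is a non-negative integer combination of the $u_j$. So the $u_j$ are exactly the positive heights that are not sums of smaller ones. Wire $j$ is inner if and only if $2u_j$ is a height. This gives the wires, the final wires, every $w_j$ and every $c(k)$.

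\item \emph{Find the wiring.} Say that a wire $j$ \emph{affects} an inner wire $i\neq j$ if $F_{0,\{i\}}\neq F_{e_j,\{i\}}$. Equivalently, the $3\times2$ matrix with entries $c(pe_i+qe_j)$, $p\in\{0,1,2\}$, $q\in\{0,2\}$, has rank two. This requires a gate touching both wires. By Eq.~\eqref{eq:regular}, each output of a gate affects all its inputs.

We remove gates one at a time from the end. For a final wire $j$ of the remaining circuit, let $I(j)$ be the set of inner wires of the remaining circuit that $j$ affects. If $j$ is an initial wire, $I(j)$ is empty. If $j\in\out(g)$, then
\[
\inp(g)\subseteq I(j)\subseteq\inp(g)\cup\out(g).
\]
Let $J$ be the class of these wires with a given non-empty $I(j)=I$. They all leave the same gate $g$, since the inputs of a gate touch no later gate. Hence $|J|\leq|\out(g)|=|\inp(g)|\leq|I|$. If $|J|=|I|$, then $J=\out(g)$ and $I=\inp(g)$. The last remaining gate gives such a class. We record one such class as a gate, remove it, and repeat.

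\item \emph{Separate ket from bra.} On one inner wire $i$, label either member of $\{r_i(0),s_i(0)\}$ as $r_i(0)$. By (S4) we may assume the label is right. Lemma~\ref{lem:propagate} carries a correct label at a path $a$ to all inner wires. We can also pass from $a$ to $a^j$. If $j$ is inner, use $r_j(a^j)=1/r_j(a)$. If $j$ is final, use $r_i(a^j)=r_i(a)$ for an inner wire $i$ that shares no gate with $j$. The initial wire of the same qubit is one. We thus know $r_i(a)$ for every inner $i$ and every $a$.

\item \emph{Find the gates.} Treating the gates in time order, use (S1) and (S2) to make $U_g(b',0)>0$ whenever $b'$ is supported within a single bundle. On each final bundle $J$ this splits off a diagonal unitary $D_J$, which we keep for step 5. None of this changes $r_i$ for inner $i$. We recover the gates in this normal form, again in time order.

Let $a$ equal $b$ on $\inp(g)$, $b'$ on $\out(g)$ and zero elsewhere. Let $a^\circ$ be $a$ with its inner bits set to zero. A product of known ratios gives
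\begin{equation}
A(a)/A(a^\circ)=\mu(b')\,U_g(b',b)\,\nu(b).
\label{eq:window}
\end{equation}
Here $\nu$ is the contribution of the earlier gates, which are known. The factor $\mu$ comes from the later gates and from $A(a^\circ)$, so it is a product of non-zero functions, one for each bundle leaving $g$. For $b'$ supported within one bundle, the unit norm of row $b'$ and the condition $U_g(b',0)>0$ determine $\mu(b')$. The product form then determines $\mu$ everywhere, and hence $U_g$.

\item \emph{Fix the final phases.} Dividing $c(2a)$ by its value for the normal-form circuit gives $\prod_JE_J(a_J)$, where $E_J(b)=D_J(b)\overline{D_J(\bar b)}$. Paths supported on $J$ give $E_J(b)/E_J(0)$. Since $E_J(\one)/E_J(0)=E_J(0)^{-2}$, this fixes each $E_J$ up to a sign, and $c(0)$ fixes the product of the signs. Take any consistent signs. Set $D_J(b)=E_J(b)$ if the first bit of $b$ is zero, and $D_J(b)=1$ otherwise. This choice has the correct $\prod_JE_J$, so it differs from the true one by (S2).\qedhere
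\end{enumerate}
\end{proof}

In particular, $f$ determines the state $\ket{\psi(x)}$ for all $x$, up to one fixed unitary or antiunitary map. One observable resolves little of the state at a single input~\cite{sdp}, but its dependence on the input supplies the rest.

\section{Reconstruction}
\label{sec:alg}
The procedure of Sec.~\ref{sec:ident} reads only coefficients whose index has bounded support. This section extracts them from function values in polynomial time.

\subsection{Motivation}
Efficient algorithms are known for learning circuits of constant or logarithmic depth, given measurements of their action on quantum states~\cite{huang,fgz,kordonowy}. Methods that see only the output function usually return a classical surrogate. Their cost grows with the number of frequencies~\cite{schreiber} or with the bond dimension of the coefficient tensor~\cite{shin}, and both can be exponential here. Our access model is that of model extraction for classical networks~\cite{carlini}: the learner picks inputs and receives accurate outputs.

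\subsection{Statement}
Fix integers $\kappa\geq3$ and $\Lambda\geq2$, and put $H=(4\kappa+4)\Lambda$. The scales are \emph{$\delta$-separated along} $\xi\in[-1,1]^d$, with $0<\delta\leq1$, if $\|w_j\|_\infty\leq\Lambda$, the numbers $\lambda_j=|w_j\cdot\xi|$ lie in $[1,\Lambda]$, and
\begin{equation}
|k\cdot\lambda|\geq\delta\qquad\text{for all }k\in\Z^n\text{ with }0<\|k\|_1\leq2H+4.
\label{eq:separated}
\end{equation}

\begin{theorem}[Polynomial-time reconstruction]
\label{thm:alg}
Consider a circuit with at most $n$ wires, margin $\gamma$, and scales that are $\delta$-separated along $\xi$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item its gates act on at most $\kappa$ qubits each, with unknown wiring, or
\item it is an HEA, of any width and depth.
\end{enumerate}
Given $n,\gamma,\delta,\xi$ and $\epsilon$, a deterministic classical algorithm returns the wiring of an equivalent circuit, together with its gates and scales to accuracy $\epsilon$. It queries $f$ non-adaptively on $d+1$ parallel segments in $[-2,2]^d$. The running time, the number of queries and the number of bits per label are polynomial in $n$, $d$, $1/\delta$, $\log(1/\gamma)$ and $\log(1/\epsilon)$.
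\end{theorem}

If the $\lambda_j$ are drawn independently from bounded densities on $[1,\Lambda]$, a union bound gives $\delta\geq\eta/n^{O(1)}$ with probability $1-\eta$. By Proposition~\ref{prop:generic}, random circuits of either kind are then reconstructed in time polynomial in $n$, $d$, $1/\eta$ and $\log(1/\epsilon)$. The next three subsections prove the theorem.

\subsection{The edge of the spectrum}
\begin{lemma}[Gaussian filter]
\label{lem:filter}
Let $h(t)=\sum_kc_ke^{i\omega_kt}$ with $\sum_k|c_k|\leq3^n$ and $|\omega_k|\leq\Omega$. For $|\omega|\leq\Omega$ and an integer $\sigma\geq1$, the sum
\begin{equation}
\hat h(\omega)=\sum_kc_k\,e^{-\sigma^2(\omega-\omega_k)^2/2}
\end{equation}
can be computed to accuracy $2^{-p}$ from values of $h$ at equally spaced points of $[-1,1]$. The time, the number of points and their precision in bits are polynomial in $n,\Omega,\sigma,p$.
\end{lemma}
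\begin{proof}
The sum is the mean of $h(t)e^{-i\omega t}$ over a centred Gaussian $t$ of variance $\sigma^2$. Interpolate this function by a polynomial at $m$ equally spaced points of $[-1,1]$. Its $m$th derivative is at most $3^n(2\Omega)^m$, so the error at any real $t$ is at most $3^n(2\Omega)^m(|t|+1)^m/m!$. The mean of $(|t|+1)^m$ is at most $(2\sigma\sqrt m)^m$. The mean error is therefore at most $3^n(4e\Omega\sigma/\sqrt m)^m$, which is below $2^{-p-1}$ for some $m=O(\Omega^2\sigma^2+n+p)$. The mean of the interpolant is a linear combination of the $m$ values, with rational weights of polynomial bit length.
\end{proof}

Apply the lemma to $h(t)=f(t\xi)$, with $\Omega=n\Lambda+H+2$. By (S3) we may assume $w_j\cdot\xi>0$. Since $\|k\|_1\leq k\cdot\lambda$, Eq.~\eqref{eq:separated} puts each term of height at most $H+1$ at distance at least $\delta$ from all other terms. Let $\beta=\gamma^{4n}$. This is a lower bound on $|c(0)|$, on every $|c(2e_j)|$, and on $|c(e_j)|$ for inner $j$. Take $2^{-p}$ much smaller than $\beta\delta$, and choose $\sigma=O(\sqrt{n+p}/\delta)$ with $3^ne^{-\sigma^2\delta^2/32}\leq2^{-p}$. Terms further than $\delta/4$ from $\omega$ then contribute at most $2^{-p}$ to $\hat h(\omega)$ in total.

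Scan $\omega$ upwards from $-\Omega$ in steps of $1/\sigma$. Suppose two consecutive values of $|\hat h|$ exceed $\beta/2$. Both then come from one isolated term, up to an error $O(2^{-p})$. Their ratio approximates $e^{-\sigma(\omega-\omega_k)-1/2}$, which locates $\omega_k$ to within $O(2^{-p}/\beta)$. Every term in the scanned range with $|c(k)|\geq\beta$ is found this way, since $e^{-1/2}>1/2$. The first one found is $c(0)$. We stop at height $2\Lambda+1$.

Go through the positive heights found, in increasing order, and discard those within $\delta/2$ of a non-negative integer combination of heights already kept. Only $n^{O(\Lambda)}$ combinations need checking. By Eq.~\eqref{eq:separated}, the heights kept are the $u_j$ of step 1. Evaluating $\hat h$ at height $2u_j$ tells whether $j$ is inner. Evaluating it at height $k\cdot\lambda\leq H$ gives $c(k)$.

Finally, shift the segment by $e_q/(2\Lambda)$. This multiplies $c(2e_j)/c(0)$ by $e^{i(w_j)_q/\Lambda}$, which gives coordinate $q$ of $w_j$.

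\subsection{Gates of bounded size}
In case (i), steps 2--5 use only paths supported on the wires of one gate, and polynomials $F_{a,J}$ with $|J|\leq2$. Every coefficient they need has height at most $H$.

These steps consist of polynomially many arithmetic operations, square roots and comparisons. In exact arithmetic, all intermediate values have modulus at most $\gamma^{-O(n)}$, and all divisors and radicands have modulus at least $\gamma^{O(n)}$. The two quadratics compared in step 2 either coincide or have their difference tested only to enlarge $I(j)$ within $\inp(g)\cup\out(g)$. When $i\in\inp(g)$ and $j\in\out(g)$, Eq.~\eqref{eq:regular} makes them differ by at least $\gamma^{O(1)}$. A threshold at half this bound therefore preserves the two inclusions on which step 2 rests.

Each operation multiplies the error by at most $\gamma^{-O(n)}$. A polynomial value of $p$ thus makes all discrete choices valid and leaves a final error below $\epsilon$. This proves case (i).

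\subsection{Wide layers}
\label{sec:wide}
In case (ii) a gate has $4^N$ entries, so we replace step 4. Since $C$ maps Pauli strings to Pauli strings, after (S3) and (S4) every gate still has the form $U=C\bigotimes_qV_q$ with single-qubit unitaries $V_q$. The last gate is followed by single-qubit diagonal unitaries, which we leave for step 5.

The chain satisfies $C^\dagger Z_qC=Z_0\cdots Z_q$ and $C^\dagger X_qC=X_qX_{q+1}$, with $X_N=I$. Put $O_0=Y_0$ and $O_q=Y_{q-1}Y_q$ for $q\geq1$. Then
\begin{equation}
C^\dagger O_0C=Y_0X_1,\qquad C^\dagger O_qC=-X_{q-1}Z_qX_{q+1}.
\label{eq:stabilisers}
\end{equation}
So $K_q=U^\dagger O_qU$ is a product operator on a window $Q$ of at most three qubits. Fix the bits outside $Q$ to zero in $O_qU=UK_q$. This gives
\begin{equation}
K_q=U_Q^{-1}O_qU_Q.
\label{eq:pullback}
\end{equation}

Suppose the earlier gates are known. Their entries are products of $2\times2$ transfer matrices along the chain, so $\nu$ is computable. Eq.~\eqref{eq:window}, with $b$ and $b'$ supported in $Q$, gives $U_Q$ up to a diagonal factor on the left. This factor commutes with $O_q$ and cancels in Eq.~\eqref{eq:pullback}. We therefore know every $K_q$.

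Each qubit appears in Eq.~\eqref{eq:stabilisers} with two different Pauli matrices $P$. The tensor factors of the $K_q$ give $V_q^\dagger PV_q$ up to sign for both. This fixes $V_q$ up to a phase and a Pauli matrix on the left. Any choice gives a gate $\hat U=P'U$, up to phase, with $P'$ a Pauli string. Multiply $\hat U$ on the left by the $Z$-string that makes $\hat U^\dagger O_q\hat U=K_q$ for all $q$. Now $P'$ commutes with every $Y_q$, so it is diagonal. We move it into the next gate by (S2), which preserves the form of that gate.

Step 5 applies with each final wire treated as its own bundle. All paths used have weight at most six. The determinant bound in Definition~\ref{def:regular} controls Eq.~\eqref{eq:pullback}, and the remaining operations act on unitaries of constant size. The error analysis of case (i) therefore applies. This completes the proof of Theorem~\ref{thm:alg}.\qed

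\subsection{Samples and precision}
\textbf{Random samples.} For fixed $d$, polynomially many uniform samples from $[-2,2]^d$ can replace the queries, with high probability. By Taylor's theorem, $f$ is within $2^{-p}$ of a polynomial of degree $m=O(n+p)$ on the cube. The samples form a net of mesh $1/(2dm^2)$. By Markov's inequality for derivatives, a polynomial of degree $m$ is then bounded by twice its maximum on the samples. A fit by linear programming therefore gives $f$ everywhere on the cube to accuracy $O(2^{-p})$. For scalar inputs, this recovers circuits of any width from a labelled dataset.

\textbf{Precision.} Labels with $\Omega(N)$ bits are necessary. With Haar-random gates, the law of $\ket{\psi(x)}$ is invariant under single-qubit unitaries. Hence
\[
\mathbb E\,f(x)^2=3^{-N}\,\mathbb E\sum_{P\in\{X,Y,Z\}^{\otimes N}}\langle P\rangle^2\leq(2/3)^N.
\]
With high probability, zero is then an answer of accuracy $2^{-N/10}$ to each of polynomially many queries. Theorem~\ref{thm:alg} should not be read as a bound on the number of shots.

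\section{Functional rank}
\label{sec:rank}
The QFIM rank at one input is at most $2(2^N-1)$. This section counts the directions in which the whole function can move, and shows that the count never saturates.

\subsection{Motivation}
The \emph{functional rank} is the dimension of the span of the parameter derivatives of $f$, as functions of $x$. It is the rank of $\mathbb E_x[\nabla f\,\nabla f^{\mathsf T}]$ for any input density of bounded support. The Lie-algebraic ceiling of Larocca et al.~\cite{larocca} does not apply to it, because the encoding is interleaved with the parameters.

Poppel et al.~\cite{poppel1} find the rank $2L+1$ for one qubit and leave entangling circuits open. Their circuits share one feature among all qubits. We treat one feature per qubit, as in Ref.~\cite{sdp}. The difficulty is that integer scales merge many coefficients $c(k)$ into one frequency. We separate enough of them by sending the angles to imaginary infinity, a standard device for bounding Jacobian ranks in algebraic geometry~\cite{draisma}.

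\subsection{Rank law}
We now give the HEA the readout $M=\sum_{\alpha\in\mathcal S}v_\alpha Z^\alpha$, a combination of distinct Pauli-$Z$ products. We assume that $Z_{N-1}$ occurs, with a weight $v_*\neq0$.

\begin{theorem}[Rank law with reuploading]
\label{thm:rank}
Let $N\geq3$ and $L\geq1$. For every choice of non-zero scales $w_{\ell q}$ and almost all angles, the functional rank is
\begin{equation}
\begin{cases}
2NL-N,&\text{if the angles are trained},\\
3NL-N,&\text{if the angles and scales are trained}.
\end{cases}
\label{eq:law}
\end{equation}
If the scales are independent, training the readout weights adds exactly $|\mathcal S|$.
\end{theorem}

The proof reduces the whole circuit to one row of one layer. Below, $\partial$ is a complex linear combination of parameter derivatives, with coefficients $\dot\theta$, $\dot\phi$ and $\dot v$.

\begin{lemma}[One row]
\label{lem:row}
Let $N\geq3$ and $U=C\bigotimes_qR_z(\phi_q)R_y(\theta_q)$, with $\sin\phi_q\cos\phi_q\neq0$ for all $q$. If $\bra{y_b}\partial U$ is a multiple of $\bra{y_b}U$ for some $b\in\{0,1\}^N$, then $\dot\theta=\dot\phi=0$.
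\end{lemma}
\begin{proof}
Put $\bra\Psi=\bra{y_b}C$. The hypothesis says that $\bra\Psi\sum_qh_q$ is a multiple of $\bra\Psi$, where
\[
h_q=\dot\phi_qZ_q+\dot\theta_q(\cos\phi_q\,Y_q-\sin\phi_q\,X_q).
\]
The state $\Psi$ is a stabiliser state, so a Pauli string has zero expectation unless $\Psi$ is its eigenvector. By Lemma~\ref{lem:chain}, $\Psi$ is entangled across every cut. In particular, all single-qubit Pauli expectations vanish.

Suppose $\dot\theta_q\neq0$. Pairing the relation with $X_q\ket\Psi$ and $Y_q\ket\Psi$ shows that $\Psi$ is an eigenvector of $X_qP$ and of $Y_qP'$, for single-qubit Pauli matrices $P,P'$ away from $q$. These two strings must commute, so $P$ and $P'$ act on the same qubit. They then fix a two-qubit factor of $\Psi$, which is impossible for $N\geq3$. Hence $\dot\theta=0$. Since $\Psi$ has full support in the computational basis, $\sum_q\dot\phi_qZ_q$ is a scalar, and $\dot\phi=0$.
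\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The angles $\phi_{Lq}$ do not affect a diagonal readout, which gives the upper bounds. We drop them. Where $w_{\ell q}<0$, we negate $w_{\ell q}$ and $\theta_{\ell q}$, which only relabels the two basis states on that wire. So assume all scales are positive.

The output again has an expansion with coefficients $c(k)$. Among the strings $C^\dagger Z^\alpha C$, only $C^\dagger Z_{N-1}C$ acts on every qubit. A string that omits qubit $q$ contributes only to indices with $k_{Lq}=1$. So for $k$ even on the final wires, $c(k)$ is $v_*$ times the coefficient in Eq.~\eqref{eq:fourier}.

Call $k$ a \emph{staircase} if each qubit $q$ has a layer $\ell_q$ such that $k_{\ell q}=0$ for $\ell<\ell_q$ and $k_{\ell q}=2$ for $\ell>\ell_q$.

\emph{The staircase coefficients have full rank.} Take regular angles that satisfy the hypothesis of Lemma~\ref{lem:row}, and suppose $\partial c(k)=0$ for every staircase. For $\ell<L$, consider the paths
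\[
a=(0,\ldots,0,b,\one,\ldots,\one),
\]
listed by layer, with an arbitrary $b\in\{0,1\}^N$ in layer $\ell$. For a wire $i$ in that layer, the three indices in $F_{a,\{i\}}$ are staircases. Thus $\partial(r_i+s_i)=\partial(r_is_i)=0$ at $a$. Since $r_i\neq s_i$, we get $\partial r_i(a)=0$. It follows that $\partial A(a)/A(a)$ does not depend on $b$.

Assume inductively that $\partial$ has no component in the layers before $\ell$. The only other factor of $A(a)$ that depends on $b$ is $U_\ell(\one,b)$. So the derivative of row $\one$ of $U_\ell$ is a multiple of that row. By Lemma~\ref{lem:row}, $\partial$ has no component in layer $\ell$ either. For the last layer take $a=(0,\ldots,0,b)$. Then
\begin{equation}
0=\partial c(2a)/c(2a)=\dot v_*/v_*+i\sum_q(2b_q-1)\dot\theta_{Lq}
\label{eq:last}
\end{equation}
for every $b$, so $\dot\theta_L=0$ and $\dot v_*=0$.

\emph{Each staircase dominates its frequency.} The rank with respect to the angles is the rank of the matrix with one row $\sum_k\nabla c(k)$ for each frequency, summed over the indices with that frequency. Its entries are entire functions of the angles. Replace $\theta_{\ell q}$ by $\theta_{\ell q}-iT\ell w_{\ell q}$. This multiplies $\nabla c(k)$ by
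\[
\exp\Big(T\sum_{\ell,q}\ell\,w_{\ell q}(k_{\ell q}-1)\Big).
\]
Let $k$ be a staircase, and let $k'\neq k$ have the same frequency. Then $\sum_\ell w_{\ell q}(k_{\ell q}-k'_{\ell q})=0$ for each $q$, so
\begin{equation}
\sum_{\ell,q}\ell\,w_{\ell q}(k_{\ell q}-k'_{\ell q})=\sum_{\ell,q}(\ell-\ell_q)\,w_{\ell q}(k_{\ell q}-k'_{\ell q})>0.
\end{equation}
Indeed, every term on the right is non-negative. If all vanished, $k'$ would equal $k$ away from the layers $\ell_q$, and equality of frequencies would give $k'=k$.

As $T\to\infty$, the rescaled row of this frequency therefore tends to $\nabla c(k)$. Some minor of size $2NL-N$ is non-zero for large $T$. Being entire, it is non-zero at almost all real angles. This proves the first line of Eq.~\eqref{eq:law}.

\emph{Scales.} We have $\partial f/\partial w_{\ell q}=x_q\,\partial f/\partial\theta_{\ell q}$. A linear relation therefore has the form $f_0+\sum_qx_qf_q'=0$, where $f_0$ is a derivative in the other parameters and each $f'_q$ is a derivative in the angles. These are finite Fourier sums. The functions $e^{i\omega\cdot x}$ and $x_qe^{i\omega\cdot x}$ are linearly independent, so $f_0$ and every $f'_q$ vanish separately. The scales thus add $NL$ directions.

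\emph{Weights.} With independent scales, $\partial f=0$ implies $\partial c(k)=0$ for all $k$. The argument up to Eq.~\eqref{eq:last} removes all angle components. What remains is $\sum_\alpha\dot v_\alpha\langle Z^\alpha\rangle=0$, for arbitrary values of the $NL$ encoding angles. Choose them to cancel $\theta$ in the first $L-1$ layers. The last layer then acts on $\ket0^{\otimes N}$, and the $\langle Z^\alpha\rangle$ become products of cosines over distinct sets of qubits. Hence $\dot v=0$.
\end{proof}

\begin{corollary}[Depth from the sample size]
On $m$ inputs drawn independently from a density, the Jacobian of the outputs almost surely has rank $\min(m,r)$, with $r$ given by Eq.~\eqref{eq:law}. With trainable scales and a fixed readout, the neural tangent kernel is therefore generically invertible exactly when $L\geq(m+N)/(3N)$. With frozen scales the condition is $L\geq(m+N)/(2N)$.
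\end{corollary}
\begin{proof}
While the rank is below $r$, some non-zero derivative of $f$ vanishes at all inputs drawn so far. It is analytic, so almost surely it does not vanish at the next one.
\end{proof}

\subsection{Arbitrary readouts}
\begin{proposition}[The rate is independent of the readout]
\label{prop:any}
Let $N\geq3$, let the scales be independent and trainable, and let $M$ be any observable that is not a multiple of the identity. For almost all angles, the functional rank of the HEA is at least $3N(L-N)$.
\end{proposition}
\begin{proof}
Assume $L>N$ and treat the encoding angles as free. When all rotation angles are multiples of $\pi/2$, pulling $M$ back through the circuit permutes Pauli strings up to sign. Follow one non-identity string. The rotations of a layer can turn each of its letters into $X$ or $Z$ at will.

Put $Z$ on the last site $q$ of its support and $X$ on the others. One pass through $C$ makes the support $\{0,\ldots,q\}$. This pass is not needed if $q=0$. From such a support, put $Z$ on site $q-1$, if there is one, and $X$ on the others. The next pass adds site $q+1$. So at most $N-1$ passes give full support. Just after the $R_y$ rotations of some layer $\ell_*\geq L-N+1$, the pulled-back observable thus contains a string in $\{X,Z\}^{\otimes N}$. It then has a non-zero entry $(\bar b,b)$ for some $b$.

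For almost all angles, some Fourier coefficient of this entry in the later encoding angles is non-zero. Fix $k$ accordingly after layer $\ell_*$, and set $k=2b$ in layer $\ell_*$. Up to a common non-zero factor, these coefficients are those of the depth-$\ell_*$ circuit with parity readout. Repeat the induction of Theorem~\ref{thm:rank} with $b$ in place of $\one$. It shows that a vanishing derivative has no component on the angles or scales of the first $\ell_*-1$ layers.
\end{proof}

\section{Block classifier}
\label{sec:block}
The classifier of Ref.~\cite{sdp} adds a bias to seven three-qubit HEA blocks, each with seven trainable readout weights. With independent scales, different blocks share no non-zero frequency. Theorem~\ref{thm:rank}, with the identity included in $\mathcal S$, shows that no non-zero derivative of a block is constant. The ranks of the blocks therefore add, and the total is $7(9L-3+7)+1=63L+29$.

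Table~\ref{tab:madelon} compares this count with the reported ablations. The functional rank keeps growing after $L=3$. The single-qubit readout loses only the $28$ deleted weights, and no direction of the circuit. Both facts are consistent with the reported accuracies, although a rank alone does not determine test accuracy.

\begin{table}[h]
\centering
\caption{Functional rank of the Madelon classifier. The other columns follow Ref.~\cite{sdp}.}
\label{tab:madelon}
\begin{tabular}{lrrrr}
\toprule
Model&Parameters&QFIM rank&Functional rank&Accuracy (\%)\\
\midrule
$L=1$&113&42&92&74.6\\
$L=2$&176&84&155&75.6\\
$L=3$&239&98&218&78.5\\
$L=5$&365&98&344&81.9\\
$L=8$&554&98&533&82.2\\
$L=3$, single-qubit readout&211&98&190&78.5\\
\bottomrule
\end{tabular}
\end{table}

Identifiability also extends to a block whose readout weights are unknown.

\begin{corollary}[Unknown readout]
Let $N,L\geq3$, let $M=\sum_{\alpha\neq0}v_\alpha Z^\alpha$, and drop the angles $\phi_{Lq}$. For almost every $(w,\theta,\phi,v)$, any parameter vector with the same output differs from it only by signs and by shifts of the angles by multiples of $\pi$.
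\end{corollary}
\begin{proof}
First let both parameter vectors lie outside a null set. We adapt step 1. For a final wire $j$, let $\beta_jv_*$ be the weight in $C^\dagger MC$ of the string that omits only $j$. Then $c(e_j)=\beta_jc(0)(r_j(0)+s_j(0))$, which is non-zero almost everywhere (Appendix~\ref{app:generic}). The heights that are not sums of smaller ones are now all the $\lambda_j$.

To recognise the final wires, call two wires $i,j$ on the same qubit \emph{linked} if $F_{0,\{i,j\}}$ is a product of two polynomials affine in each variable, but not a product of univariate polynomials. Consecutive inner wires are linked, and non-consecutive wires are not. For a final wire $j$ and its predecessor $i$, the polynomial depends affinely on $\beta_j$. At $\beta_j=0$, its discriminant in $z_j$ is proportional to $F_{0,\{i\}}F_{e_j,\{i\}}$. This has a simple zero by Eq.~\eqref{eq:regular}, so the required factorisation does not exist. Polynomials with such a factorisation form an algebraic set, so it exists for only finitely many $\beta_j$. The final wires are thus those in no linked pair.

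The other steps use only coefficients that are even on the final wires. By Sec.~\ref{sec:wide}, they determine each $V=R_z(\phi)R_y(\theta)$ up to phase, complex conjugation and Pauli matrices on both sides. This fixes $|\cos\theta|=|\mathrm{tr}(ZV^\dagger ZV)|/2$ and $|\cos\phi|=|\mathrm{tr}(YVYV^\dagger)|/2$. Step 5 fixes $\theta_{Lq}$ up to sign and multiples of $\pi$. The functions $\langle Z^\alpha\rangle$ of the two circuits then agree up to sign. They are linearly independent, so the weights also agree up to sign.

It remains to exclude a second vector in the null set. By Theorem~\ref{thm:rank}, evaluation at suitable inputs is an analytic map between spaces of equal dimension whose Jacobian is invertible almost everywhere. The preimage of the image of a null set under such a map is null.
\end{proof}

\section{Conclusion}
For a generic circuit that reuploads on every wire, the parity output is a complete description (Theorem~\ref{thm:ident}). For bounded gates and for the HEA, a classical computer can decode it in polynomial time (Theorem~\ref{thm:alg}). Each HEA layer adds $3N$ directions to the model, or $2N$ with frozen scales, at every depth (Theorem~\ref{thm:rank}).

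Reconstruction assumes that the labels come from a noiseless circuit in the class and are given to high precision. It does not address fitting arbitrary noisy data. For integer scales we prove the rank law but not global uniqueness. Reconstruction from a local readout with general wiring is also open, as is reconstruction under noise. In both cases some gates act as channels, and Lemma~\ref{lem:factor} no longer applies to them.

\appendix
\section{Regularity}
\label{app:generic}
This appendix proves Proposition~\ref{prop:generic}. After clearing denominators, each condition of Definition~\ref{def:regular} concerns an analytic function of at most two gates. We show that none of these functions vanishes identically, and then bound how often they are small.

\textit{General gates}: The ratio $r_i(a)$ depends on $U_g$ through the quotient of two entries in the row $b'=a_{\out(g)}$. Each number in Eq.~\eqref{eq:regular} depends on $U_g$ through a single row: $\bar b'$, $b'^j$ or the complement of $b'^j$. That row differs from $b'$, since $g$ acts on at least two qubits. Fix it and the other gates, with all entries non-zero. Row $b'$ can still be any unit vector orthogonal to the fixed row. The dimension is at least four, so any two coordinates are linearly independent on this orthogonal complement. The quotient can therefore take any value.

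\textit{The CX chain}: Write $C\ket u=\ket{Gu}$ for $u\in\mathbb F_2^N$, so that $(Gu)_q=u_0+\cdots+u_q$. Let $|u|$ be the Hamming weight. With $t_q=e^{i\phi_q}$, define
\begin{equation}
\varphi(u)=i^{|u|-|Gu|},\qquad P_\zeta(t)=\sum_u\varphi(u)(-1)^{\zeta\cdot u}\,t^u,\qquad\zeta\in\mathbb F_2^N.
\end{equation}
Since $\braket{u|y_b}=2^{-N/2}i^{|u|}(-1)^{b\cdot u}$, the entries of a layer are, up to a global phase,
\begin{equation}
U(b',b)=2^{-N}e^{i\theta\cdot b}\,P_{b+G^{\mathsf T}b'}(t).
\label{eq:entries}
\end{equation}
The conjugate layer has the same form with $t$ replaced by $1/t$.

\begin{lemma}[Chain polynomials]
\label{lem:chain}
For $N\geq2$, the polynomials $P_\zeta$ are irreducible and pairwise non-proportional. Each state $C^\dagger\ket{y_b}$ is entangled across every cut. Moreover,
\begin{equation}
t^{\one}P_\zeta(1/t)=(-1)^{|\zeta|}\varphi(\one)\,P_{\zeta+\tau}(t),\qquad\tau=\one+G^{\mathsf T}G\one\neq0.
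\label{eq:reverse}
\end{equation}
\end{lemma}
\begin{proof}
Counting the overlap of two strings gives
\begin{equation}
\varphi(u+u')=\varphi(u)\varphi(u')(-1)^{u\cdot u'+Gu\cdot Gu'}.
\label{eq:cocycle}
\end{equation}
The polynomial $P_\zeta$ is affine in each variable, so a factorisation would split the variables into two groups. It would force $\varphi(e_q+e_{q'})=\varphi(e_q)\varphi(e_{q'})$ across the groups. This fails for every pair $(q,N-1)$, because $Ge_q\cdot Ge_{N-1}=1$. So $P_\zeta$ is irreducible. A product decomposition of $C^\dagger\ket{y_b}$ would factorise Eq.~\eqref{eq:entries}, so none exists.

The $P_\zeta$ are distinct and have constant term one, so no two are proportional. Eq.~\eqref{eq:cocycle} with $u'=\one$ gives Eq.~\eqref{eq:reverse}. Finally, $G(e_0+e_1)=e_0$ gives $\tau_0+\tau_1=1$.
\end{proof}

Let $i=(\ell,q)$ and $j=(\ell+1,q')$. Put $\rho=G^{\mathsf T}e_{q'}\neq0$ and $h_\zeta=P_{\zeta+e_q}/P_\zeta$. Apart from a common phase, layer $\ell$ contributes to $r_i(a)$, $s_i(a)$, $r_i(a^j)$ and $s_i(a^j)$ the respective factors
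\[
h_\zeta,\qquad-h_{\zeta+\tau},\qquad h_{\zeta+\rho},\qquad-h_{\zeta+\rho+\tau},
\]
for some $\zeta$. These fractions are in lowest terms, so those with different subscripts are not proportional. This settles every comparison in Eq.~\eqref{eq:regular}, except the last one when $\rho=\tau$.

In that case, $s_i(a^j)=-r_i(a)\neq r_i(a)$ if $\ell=1$. If $\ell>1$, layer $\ell-1$ contributes factors to $r_i$ and $s_i$ whose denominators in lowest terms are $P_{\zeta'}$ and $P_{\zeta'+\tau}$, for some $\zeta'$. These factors are not proportional either. The same observation shows that $r_j+s_j$ is not identically zero on a final wire.

For the determinant condition, set $t_q=0$ outside the window $Q$. The outside qubits then enter the chain in $\ket0$. Those before the window have no effect on it, and those after it copy its last output bit. So $U_Q$ becomes the layer on $Q$ times an invertible operator on the last qubit of $Q$. Hence $\det U_Q$ is not identically zero.

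\textit{Margins}: Let $P$ be a non-zero polynomial whose degrees in the separate variables sum to at most $D$, with lexicographically leading coefficient $P_*$. For independent uniform points on the unit circle and $0<\epsilon<1$,
\begin{equation}
\Pr\big[\,|P|<|P_*|\,\epsilon^D\,\big]\leq D\epsilon.
\label{eq:small}
\end{equation}
To see this, factorise $P$ in its first variable. Each linear factor is below $\epsilon$ with probability at most $\epsilon$. Then repeat with the leading coefficient.

For the HEA there are $L\,2^{O(N)}$ conditions. Each quantity to be bounded is at least $2^{-O(N)}|P|$, for a non-zero $P$ with Gaussian integer coefficients and $D=O(N)$. Taking $\epsilon=\eta\,2^{-O(N)}/L$ gives the stated margin.

For gates of bounded size there are $O(n)$ conditions, drawn from a finite list of polynomials. In generalised Euler angles, the gate entries are trigonometric polynomials and the Haar measure has bounded density. Eq.~\eqref{eq:small} and a union bound then give $\gamma\geq(\eta/n)^{O(1)}$.\qed

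\end{document}
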